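# The price of exact validity: a possibilistic convolution theorem and a non-Gaussian Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular parametric models, an inferential model (IM) can be valid at every sample size and still have the efficient Gaussian limit. This paper studies the same question for a real-valued feature of a possibly infinite-dimensional iid model. Besides the usual asymptotic variance, two further constants matter. They measure how far the feature can be moved by mass that the sample may miss. If a valid IM's contour settles down to a fixed shape around an asymptotically linear estimator, then that shape must allow for Gaussian noise plus a hidden bias, whose possibility contour is Gaussian on each half-line. For affine features of convex, dominated models, this condition is also sufficient at any given distribution. The smallest symmetric unimodal limit is then explicit, and it is Gaussian exactly when the feature is Fréchet differentiable in Hellinger distance. For smooth functions of moments under a suitable moment bound, a single valid IM attains this limit at every nondegenerate distribution. For example, if a variance is known to be at most $\sigma^2$ and actually equals $\tau^2\in(0,\sigma^2)$, then a finite-sample valid 95% interval for the mean can have asymptotic half-length $1.96\,\tau/\sqrt n$ if and only if $\sigma^2/\tau^2\le 1.436\ldots$

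## 1 Introduction

Bahadur and Savage (1956) showed that no sample, however large, supports a nontrivial confidence statement about a mean if nothing is known about the tails. A tiny amount of mass placed far away changes the mean and leaves the sample as it was. Classical efficiency theory (Hájek 1970; Bickel et al. 1998) does not see this mass. It compares the true distribution only with contiguous alternatives, and it returns one number, the efficient variance. A method that promises finite-sample coverage must answer to all alternatives, so this number need not be the right benchmark for it.

Inferential models (Martin and Liu 2015) make that promise at every level and every sample size. Martin and Williams (2025) asked what the promise costs. They proved a possibilistic Bernstein–von Mises theorem which shows that, in regular parametric models, it costs nothing asymptotically, and they left infinite-dimensional nuisance parameters for future work. For confidence intervals for a mean, the same answer is known under bounded support (Romano and Wolf 2000; Austern and Mackey 2022), under a kurtosis bound (Derumigny et al. 2025), and under a bound on any moment of order greater than two (Ramdas and Martinez-Taboada 2026).

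With only two moments, the available results are of a different kind. They give worst-case guarantees (Catoni 2012; van Parys and Zwart 2026), optimal widths as the error level tends to zero (Deep et al. 2025), or optimal lengths up to constants (Hammouda et al. 2026). They do not give the best attainable length at a fixed level and a fixed distribution. To our knowledge, there is also no general theory of what lies between the cases where validity is free and those where it is impossible.

This paper develops such a theory for a real-valued feature. We attach to each distribution two *hidden variances*, $v_-$ and $v_+$, defined through the Hellinger geometry of the model. Theorem 1 shows that, in any model, they constrain every fixed shape to which a valid IM's contour can converge around an asymptotically linear estimator. For affine features of convex, dominated models, it shows that there is no other constraint at the given distribution. If $\tau^2$ is the estimator's variance and $v=\max(v_-,v_+)$, then the smallest symmetric unimodal shape allowed is

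$$
\gamma_{\tau,v}(z)=\sup_{u\ge0}\;e^{-u^2}\Pr\{|v^{1/2}u+\tau Z|\ge|z|\},\qquad Z\sim\mathsf N(0,1).\tag{1}
$$

The Gaussian contour of Martin and Williams is the case $v=0$.

For smooth functions of moments under a moment bound, including means and least-squares coefficients, we go further. Theorem 2 computes $v_\pm$ and constructs one valid IM that has the limit (1) at every nondegenerate distribution. Under a symmetry condition on the permitted outliers, Theorem 3 compares this IM with all valid confidence intervals. It identifies exactly when validity is free at a given level, and it shows that (1) gives the shortest length over an explicit range of levels. Proofs are in the Appendix.

## 2 Background

### 2.1 Possibility theory

A possibility contour is a function $g:\mathbb R\to[0,1]$ with supremum 1. It assigns to a set $A$ the possibility $\sup_A g$. We call $g$ a *shape* if it is also continuous and vanishes at $\pm\infty$.

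Two different contours go by the name Gaussian. One is the probability-to-possibility transform of $\mathsf N(0,\tau^2)$, namely $\gamma_{\tau,0}(z)=2\bar\Phi(|z|/\tau)$, where $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. The other is the Gaussian fuzzy number $s\mapsto e^{-s^2/v}$ (Denœux 2023). Both appear below.

### 2.2 Inferential models

Let $X_1,\dots,X_n$ be iid from a member of a model $\mathcal P$ on a sample space $\mathbb X$, and let $\phi:\mathcal P\to\mathbb R$ be the feature of interest. Write $Qf=\int f\,dQ$ and $Q[f;A]=\int_Af\,dQ$, and let $\mathbb P_n$ be the empirical distribution.

An IM is a sequence of data-dependent possibility contours $\theta\mapsto\pi_n(\theta)$, jointly measurable in $\theta$ and the data. It is *valid* if

$$
Q^n\{\pi_n(\phi(Q))\le\alpha\}\le\alpha\quad\text{for all }n,\ Q\in\mathcal P,\ \alpha\in[0,1].\tag{2}
$$

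Equivalently, each cut $\{\theta:\pi_n(\theta)>\alpha\}$ has coverage at least $1-\alpha$.

Fix $P\in\mathcal P$ and a function $\psi$ with $P\psi=0$ and $\tau^2=P\psi^2\in(0,\infty)$. Put $\Delta_n=n^{-1/2}\sum_i\psi(X_i)$.

**Definition 1.** An IM has *limit $(g,\psi)$ at $P$* if $g$ is a shape and

$$
\sup_{\theta\in\mathbb R}\Big|\pi_n(\theta)-g\big(n^{1/2}\{\theta-\phi(P)\}-\Delta_n\big)\Big|\to0\quad\text{in outer $P$-probability}.
$$

The usual Bernstein–von Mises conclusion corresponds to $g=\gamma_{\tau,0}$, with $\psi$ the efficient influence function.

## 3 A possibilistic convolution theorem

### 3.1 Preview

Let $\mathcal P$ consist of all distributions on $\mathbb R$ with variance at most $\sigma^2$, and let $\phi$ be the mean. Suppose $P$ has mean $\mu$ and variance $\tau^2<\sigma^2$, and put $v=\sigma^2-\tau^2$. The distribution

$$
Q_n=(1-c/n)P+(c/n)\,\delta_{\mu+s\sqrt n/c}
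$$

has mean $\mu+s/\sqrt n$ and variance at most $\tau^2+s^2/c$, so it lies in $\mathcal P$ when $c=s^2/v$. With probability about $e^{-s^2/v}$, a sample from $Q_n$ misses the outlier and is simply a sample from $P$. A valid IM must therefore allow for every bias $s$, discounted by the factor $e^{-s^2/v}$. We will see that this form of discount is universal, and that in convex models it is the only obstruction.

### 3.2 Regularity: the hidden variances

For $Q\in\mathcal P$, let $q$ and $p$ be densities of $Q$ and $P$ with respect to a common measure. Define

$$
h(Q)=\Big\{\int(\sqrt q-\sqrt p)^2\Big\}^{1/2},\qquad
e_K(Q)=\int(q-Kp)_+,\qquad
r(Q)=\phi(Q)-\phi(P)-2\int\psi\sqrt{pq}.
$$

Here $r$ is the remainder when $\phi$ is linearized in the square-root density, and $e_K$ is the mass that $Q$ carries in excess of $K$ times $P$. When $nh^2$ is bounded, it is such excess mass, for large $K$, that makes contiguity fail (Oosterhoff and van Zwet 1979).

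**Definition 2.** The *hidden variance* $v_+\in[0,\infty]$ at $(P,\psi)$ is the infimum of those $v\ge0$ such that, for every fixed $K\ge2$,

$$
r(Q)\le\{v\,e_K(Q)\}^{1/2}+o\{h(Q)\}\quad\text{as }h(Q)\to0,\text{ uniformly over }Q\in\mathcal P.\tag{3}
$$

It is $\infty$ if there is no such $v$. Define $v_-$ in the same way, with $-r$ in place of $r$.

Since $e_K\le12h^2$ for $K\ge2$, a finite infimum is attained. The case $v_-=v_+=0$ says that $\phi$ is Fréchet differentiable at $P$ in Hellinger distance, with gradient $\psi$.

Along a path $Q_t$ that is differentiable in quadratic mean, $e_K(Q_t)=o(t^2)$. Finite hidden variances therefore imply that $\psi$ is a gradient in the usual pathwise sense. But such paths carry no information about the values of $v_\pm$.

When $v_\pm<\infty$, define the *hidden-bias contour* by $w(0)=1$ and

$$
w(s)=e^{-s^2/v_+}\quad(s>0),\qquad w(s)=e^{-s^2/v_-}\quad(s<0),
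$$

where $e^{-s^2/0}=0$.

### 3.3 Main result: the limits of valid IMs

**Theorem 1.** *Fix $P$ and $\psi$ as in Section 2.2, and let $g$ be a shape.*

*(a) In any model, if some valid IM has limit $(g,\psi)$ at $P$, then $v_-$ and $v_+$ are finite and*

$$
\sup_{s\in\mathbb R}\;w(s)\Pr\{g(s+\tau Z)\le\alpha\}\le\alpha\quad\text{for all }\alpha\in[0,1].\tag{4}
$$

*(b) Suppose that $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and that $\phi$ is affine. If $v_-$ and $v_+$ are finite and (4) holds, then some valid IM, which may depend on $(P,\psi,g)$, has limit $(g,\psi)$ at $P$.*

**Corollary 1.** *Let $v=\max(v_-,v_+)$. If a valid IM has limit $(g,\psi)$ at $P$, and $g(z)$ is a nonincreasing function of $|z|$, then $g\ge\gamma_{\tau,v}$. In the setting of Theorem 1(b), the limit $(\gamma_{\tau,v},\psi)$ is attained whenever $v<\infty$.*

*In particular, the Gaussian limit $(\gamma_{\tau,0},\psi)$ requires that $\phi$ be Fréchet differentiable at $P$ in Hellinger distance, with gradient $\psi$. In the setting of Theorem 1(b), this is also sufficient.*

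The next result describes the optimal shape.

**Proposition 1.** *Let $\tau>0$ and $0\le v<\infty$. For $z>0$, we have $\gamma_{\tau,v}(\tau z)\ge2\bar\Phi(z)$, with equality if and only if*

$$
\frac v{\tau^2}\le\frac{2\bar\Phi(z)}{z\,\Phi'(z)}.\tag{5}
$$

*Moreover, $-\log\gamma_{\tau,v}(z)\sim z^2/(2\tau^2+v)$ as $z\to\infty$.*

### 3.4 Take-home message

Hájek's convolution theorem says that a regular estimator's error is asymptotically Gaussian noise plus an independent term, which a good estimator can remove. Theorem 1 says that a valid IM faces Gaussian noise plus a bias with possibility contour $w$, which no choice of shape can remove. The two are combined by maximization, as in the rest of possibility theory.

The right side of (5) decreases from $\infty$ to 0. So, when $v>0$, the best symmetric contour is exactly Gaussian on a central interval and strictly heavier outside it. Some of the IM's imprecision then survives in the limit, and it is located in the tails.

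### 3.5 Technical remarks

*Remark 1 (Gaussian random fuzzy numbers).* The Gaussian form of $w$ comes from scaling. Multiplying the sample size by $\lambda^2$ multiplies a standardized bias by $\lambda$ and the expected number of outliers by $\lambda^2$. When $v_-=v_+>0$, the pair $(\tau Z,w)$ is a Gaussian random fuzzy number in the sense of Denœux (2023). Martin and Williams (2025, Remark 3) noticed a formal resemblance between these objects and the parametric likelihood. Here the fuzzy part is forced by validity and has a scale of its own.

*Remark 2 (Related results).* Bias-aware intervals (Donoho 1994; Armstrong and Kolesár 2018) correspond to (4) with $w$ the indicator of an interval. Here the bias is unbounded, but large values are discounted. The necessity statement in Corollary 1 is a counterpart of van der Vaart's (1991) result deriving pathwise differentiability from the existence of regular estimators.

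*Remark 3 (Dependence on $P$).* The IM in Theorem 1(b) is valid over the whole model, but it is designed for one $P$. The proof also gives a single IM with prescribed limits at any countable set of distributions. Attaining the bound everywhere is the subject of the next section.

## 4 Cases involving moment bounds

### 4.1 Setup

Let $F:\mathbb X\to[0,\infty)$ be measurable. Let $m$ be a measurable map from $\mathbb X$ to a separable Hilbert space, such as $\mathbb R^d$, with $\|m\|^2\le1+F$. Let $O$ be an open subset of that space, let $B:O\to\mathbb R$ be locally Lipschitz, and let $H:O\to\mathbb R$ have a locally Lipschitz gradient. Consider

$$
\mathcal P=\{Q:\ QF<\infty,\ Qm\in O,\ QF\le B(Qm)\},\qquad\phi(Q)=H(Qm).\tag{6}
$$

We assume that $\sup_{Q\in\mathcal P}Q\|m-Qm\|^2<\infty$, which is automatic if $B$ is bounded. The model need not be convex or dominated, and $\phi$ need not be affine.

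For $P\in\mathcal P$, put

$$
a=\nabla H(Pm),\qquad\psi=\langle a,m-Pm\rangle,\qquad\tau^2=P\psi^2,\qquad\Gamma=B(Pm)-PF.
$$

Thus $\Gamma$ is the slack in the moment bound. The leverage of distant points is measured by

$$
L_{\pm,t}(a)=\sup_{x:F(x)>t}\frac{(\pm\langle a,m(x)\rangle)_+}{F(x)^{1/2}},\qquad L_\pm(a)=\lim_{t\to\infty}L_{\pm,t}(a),
$$

where the supremum over the empty set is 0.

### 4.2 A non-Gaussian Bernstein–von Mises theorem

Let $g_{\tau,v_-,v_+}$, for $\tau>0$ and $v_\pm\ge0$, be a family of shapes. Assume that each satisfies (4) for its own parameters, and that the family is continuous in the parameters in the supremum norm. The main example is $\gamma_{\tau,\max(v_-,v_+)}$.

Put $\hat\mu=\mathbb P_nm$ and $A_n=\{F\le\sqrt n\}$. When $\hat\mu\in O$, put $\hat a=\nabla H(\hat\mu)$ and

$$
\hat\tau^2=\mathbb P_n[\langle\hat a,m-\hat\mu\rangle^2;A_n],\qquad
\hat v_\pm=\{B(\hat\mu)-\mathbb P_n[F;A_n]\}_+\,L_{\pm,\sqrt n}(\hat a)^2,\qquad
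D_n=\mathbb P_n[F;A_n^c].
$$

The IM is based on

$$
\tilde\pi_n(\theta)=g_{\hat\tau,\hat v_-,\hat v_+}\big(n^{1/2}\{\theta-H(\hat\mu)\}\big)+c_0\|\hat a\|D_n^{1/2}/\hat\tau,\tag{7}
$$

where $c_0$ is the absolute constant in Davis's inequality (Appendix A.5). The first term accounts for outliers that were not seen, and the second for those that were. The final contour is $\min(1,\tilde\pi_n+\delta_n)$, for calibrating constants $\delta_n\to0$. It is set to 1 when $\hat\tau$ is very small or $\hat\mu$ is not well inside $O$. Appendix A.5 specifies these two steps.

**Theorem 2.** *Under the assumptions of Section 4.1, the following hold.*

*(a) At every $P\in\mathcal P$ with $\tau>0$, the hidden variances are $v_\pm=\Gamma L_\pm(a)^2$.*

*(b) The IM based on (7) is valid, and it has limit $(g_{\tau,v_-,v_+},\psi)$ at every such $P$.*

No integrability beyond $PF<\infty$ is needed. In particular, one IM attains the bound of Corollary 1 at all these distributions.

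### 4.3 Comparison with all valid intervals

We now drop any requirement on the form of the procedure. Consider sequences of intervals with coverage at least $1-\alpha$ for every $n$ and every $Q\in\mathcal P$. Let $\ell^*(\alpha)$ be the infimum of those $\ell$ for which some such sequence has half-length at most $\ell/\sqrt n$ with $P$-probability tending to 1. Let $\ell_{\tau,v}(\alpha)$ be the positive solution of $\gamma_{\tau,v}(\ell)=\alpha$.

**Theorem 3.** *Under the assumptions of Section 4.1, fix $P$ with $\tau>0$ and $v_-=v_+=v>0$. Suppose that, for all large $t$, there are points $x_t^\pm$ with $F(x_t^\pm)=t$ and $t^{-1/2}\langle a,m(x_t^\pm)\rangle\to\pm L_\pm(a)$. Let $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$. Then $\tau z\le\ell^*(\alpha)\le\ell_{\tau,v}(\alpha)$, and:*

*(a) $\ell^*(\alpha)=\tau z$ if and only if $v/\tau^2\le\alpha/\{z\Phi'(z)\}$;*

*(b) $\ell^*(\alpha)=\ell_{\tau,v}(\alpha)$ whenever $\ell_{\tau,v}(\alpha)>v/(\tau\sqrt{2\pi})$, and in particular whenever $v\le2\pi\tau^2\log\{1/(2\alpha)\}$.*

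### 4.4 Illustrations

*Example 1 (Variance bound).* Take $m(x)=x$, $F(x)=x^2$, $H(\mu)=\mu$ and $B(\mu)=\sigma^2+\mu^2$. This is the model of Section 3.1, and $v_\pm=\sigma^2-\tau^2$. Theorem 3 applies when $0<\tau<\sigma$. At $\alpha=0.05$, the threshold in part (a) is $0.436\ldots$, so validity is free exactly when the bound overstates the variance by at most about 43.6%. Part (b) covers all $\sigma^2\le15\tau^2$. Some limiting half-lengths, in units of $\tau/\sqrt n$, follow.

| $\sigma^2/\tau^2$ | 1.25 | 2 | 4 | 9 |
|---|---|---|---|---|
| Optimal, $\ell^*(0.05)/\tau$ | 1.96 | 2.12 | 2.88 | 4.33 |
| Catoni, $(\sigma/\tau)(2\log40)^{1/2}$ | 3.04 | 3.84 | 5.43 | 8.15 |

Catoni's length is guaranteed for every sample, whereas the first row is a limit at a fixed $P$.

*Example 2 (Other tail assumptions).* If the data in Example 1 are known to be nonnegative, then $v_-=0$ and $v_+=\sigma^2-\tau^2$. If instead $Q|x|^k$ is bounded by a constant for some $k>2$, then $L_\pm=0$ and the Gaussian limit is attained. This agrees with Ramdas and Martinez-Taboada (2026). Example 1 shows that their conclusion cannot extend to $k=2$.

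*Example 3 (Least squares).* Let $X=(U,Y)$, where $U$ lies in a known compact set $\mathbb U\subset\mathbb R^d$ and $\Sigma=QUU^\top$ is nonsingular. Let $\beta$ minimize the risk $Q(Y-U^\top\beta)^2$. Assume only that $\|\beta\|<R$ and that the minimum risk is at most $\sigma^2$, with $R$ and $\sigma$ known. For a fixed vector $b$, the feature $b^\top\beta$ has the form (6), with $F=y^2$, $m$ proportional to $(uy,uu^\top)$, and $B=\sigma^2+\beta^\top\Sigma\beta$. Then $\tau^2$ is the sandwich variance, and

$$
v_\pm=\{\sigma^2-P(Y-U^\top\beta)^2\}\,\max_{u\in\mathbb U}\,(b^\top\Sigma^{-1}u)^2.
$$

Theorem 3 applies whenever $\tau$ and $v_\pm$ are positive. The price of validity depends on the most influential covariate value that the model permits, even if that value never occurs under $P$.

## 5 Conclusion

Outside regular parametric models, the efficient variance alone does not describe what valid inference can achieve. The hidden variances supply the missing information in the two classes of problems treated here: affine features of convex, dominated models, and smooth functions of moments under a moment bound.

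Several questions remain. We have treated only real-valued features. We have not shown that one IM can attain the bound at every point of a general convex model. The limits are pointwise in $P$, and the constants $\delta_n$ are defined by a supremum, so practical use would require explicit bounds on them. Finally, we have not determined $\ell^*(\alpha)$ outside the range covered by Theorem 3.

## Appendix A. Technical details

### A.1 Two preliminary lemmas

**Lemma 1.** *For fixed $K\ge2$, $\ 2\int\psi\sqrt{pq}=\int\psi\min(q,Kp)+o\{h(Q)\}$ uniformly as $h(Q)\to0$.*

*Proof.* Write $h=h(Q)$, and put $y=(q/p)^{1/2}-1$ on $\{p>0\}$, so that $Py^2\le h^2$. Since $P\psi=0$, the difference between the two integrals is, up to sign,

$$
P\big[\psi\{\min(q/p,K)-1-2y\}\big].
$$

The term in braces equals $y^2$ when $q\le Kp$. In all cases its absolute value is at most $C_K|y|\min(|y|,1)$, for a constant $C_K$. By Cauchy–Schwarz, for every $T>0$ the difference is at most

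$$
C_Kh\,\{T^2h^2+P[\psi^2;|\psi|>T]\}^{1/2}
$$

in absolute value. Take $T=h^{-1/2}$. ∎

The second lemma converts uniform asymptotic validity into exact validity. Derumigny et al. (2025, Proposition 2.2) use the same principle.

**Lemma 2.** *Let $\tilde\pi_n\ge0$, and put $G_n(\alpha)=\sup_{Q\in\mathcal P}Q^n\{\tilde\pi_n(\phi(Q))\le\alpha\}$ and $\delta_n=\sup_{\alpha\in[0,1]}\{G_n(\alpha)-\alpha\}_+$. Then $\min(1,\tilde\pi_n+\delta_n)$ satisfies (2). If $\limsup_nG_n(\alpha)\le\alpha$ for every $\alpha\in(0,1)$, then $\delta_n\to0$.*

*Proof.* For $\alpha<\delta_n$ the event in (2) is empty. For $\delta_n\le\alpha<1$ its probability is at most $G_n(\alpha-\delta_n)\le\alpha$. The last claim follows from the monotonicity of $G_n$, using a finite grid of values of $\alpha$. ∎

To check the last hypothesis, it suffices to take an arbitrary sequence $Q_n\in\mathcal P$ and to bound the probability along a further subsequence of any given subsequence. We pass to subsequences below without changing notation.

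### A.2 Proof of Theorem 1(a)

Let $0<v'<v_+$. By Definition 2, there are $K\ge2$, $\delta>0$ and $Q_j\in\mathcal P$ such that $0<h_j\to0$ and

$$
r_j\ge(v'e_j)^{1/2}+\delta h_j,
$$

where $h_j=h(Q_j)$, $r_j=r(Q_j)$ and $e_j=e_K(Q_j)$.

First we show that $r_j\to0$. We have $|2\int\psi\sqrt{pq_j}|\le2\tau h_j$. So if $r_j\not\to0$, then $\phi(Q_j)-\phi(P)$ stays away from 0 along a subsequence. At sample size $n=\lceil1/h_j\rceil$, Definition 1 gives $\pi_n(\phi(Q_j))\to0$ in $P^n$-probability. Since $nh_j^2\to0$, the total variation distance between $Q_j^n$ and $P^n$ tends to 0. The same convergence then holds under $Q_j^n$, which contradicts (2).

Now fix $s>0$ and take $n=n_j=\lfloor s^2/r_j^2\rfloor\to\infty$. Then

$$
\sqrt n\,r_j\to s,\qquad nh_j^2\le s^2/\delta^2,\qquad ne_j\le s^2/v'.
$$

Let $\bar Q_j$ be the probability measure with density $\min(q_j,Kp)/(1-e_j)$. Then

$$
Q_j^n\ge(1-e_j)^n\bar Q_j^n,\qquad\liminf_j\,(1-e_j)^n\ge e^{-s^2/v'}.\tag{8}
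$$

The ratio $f_j=d\bar Q_j/dP$ is eventually at most $2K$, and

$$
P(f_j-1)^2\le(\sqrt K+1)^2h_j^2/(1-e_j)^2=O(1/n).
$$

So $d\bar Q_j^n/dP^n$ is bounded in $L_2(P^n)$, and $\bar Q_j^n$ is contiguous to $P^n$. By dominated convergence, $\bar Q_j\psi\to0$ and $\bar Q_j\psi^2\to\tau^2$. The bound $f_j\le2K$ gives Lindeberg's condition. Hence $\Delta_n-\sqrt n\,\bar Q_j\psi$ converges in distribution to $\tau Z$ under $\bar Q_j^n$.

By Lemma 1, $\sqrt n\{\phi(Q_j)-\phi(P)-\bar Q_j\psi\}\to s$. Definition 1 and contiguity now show that $\pi_n(\phi(Q_j))$ converges in distribution to $g(s+\tau Z)$ under $\bar Q_j^n$. From (2), (8) and the portmanteau theorem,

$$
e^{-s^2/v'}\Pr\{g(s+\tau Z)<\alpha'\}\le\alpha'\quad\text{for all }\alpha'\in(0,1).
$$

Let $\alpha'\downarrow\alpha$ and $v'\uparrow v_+$. If $v_+=\infty$, we obtain $\Pr\{g(s+\tau Z)\le1/2\}\le1/2$ for every $s>0$, which is impossible because $g$ vanishes at infinity. So $v_+<\infty$, and the bound in (4) holds for $s>0$. If $v_+=0$, that bound is trivial. The case $s<0$ is symmetric, and the case $s=0$ follows from validity at $P$ itself. ∎

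### A.3 Proof of Theorem 1(b)

The first step turns the local condition (3) into linear inequalities that hold over the whole model. This use of convexity and duality follows Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The added point is to track the upper bound of the dual function separately from its $L_2(P)$ norm.

We use the following case of Fan's (1953) minimax theorem. Suppose $\mathcal F$ is a compact convex subset of a Hausdorff topological vector space, $\mathcal P$ is convex, and $\Lambda(f,Q)$ is affine in each argument and continuous in $f$. Then $\min_f\sup_Q\Lambda=\sup_Q\min_f\Lambda$.

**Lemma 3.** *In the setting of Theorem 1(b), for each $\kappa>0$ there are bounded functions $b_n$ with $Pb_n=0$, $\sqrt n\,b_n\to\psi$ in $L_2(P)$, $\sup b_n\le\kappa+o(1)$, and*

$$
\sup_{Q\in\mathcal P}\big[\sqrt n\{\phi(Q)-\phi(P)\}-nQb_n\big]\le v_+/(4\kappa)+o(1).
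$$

*Proof.* Fix $\eta\in(0,1)$. Put $M=\{1+v_+/(4\kappa)\}/\eta$, and choose $K\ge2$ with $\kappa M/(\sqrt K-1)\le\eta$. Let $\nu$ be the dominating measure, put $\psi_n=\psi1\{|\psi|\le n^{1/4}\}$, and define

$$
\mathcal F=\{f\in L_\infty(\nu):-\eta\le f\le\kappa+\eta,\ nPf^2\le9\eta^2\},
$$

$$
\Lambda(f,Q)=\sqrt n\{\phi(Q)-\phi(P)-(Q-P)\psi_n\}-n(Q-P)f.
$$

The set $\mathcal F$ is convex and weak-star compact, and Fan's theorem applies.

Suppose first that $nh^2\le M^2$, where $h=h(Q)$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ gives

$$
\Big|(Q-P)\psi_n-2\int\psi\sqrt{pq}\Big|\le n^{1/4}h^2+2h\|\psi_n-\psi\|_{L_2(P)}=o(n^{-1/2}).
$$

By (3), for large $n$ and uniformly over these $Q$, the first term of $\Lambda$ is at most

$$
\{v_+ne_K(Q)\}^{1/2}+\eta\le\kappa ne_K(Q)+v_+/(4\kappa)+\eta.
$$

Put $u=(q-p)/(q+p)$, with $0/0=0$, and take

$$
f=\kappa1\{q>Kp\}+(\eta/M)u.
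$$

We have $P\{q>Kp\}\le h^2/(\sqrt K-1)^2$ and $Pu^2\le2h^2$, so $f\in\mathcal F$. We also have $(Q-P)\{q>Kp\}\ge e_K(Q)$ and $(Q-P)u\ge h^2$. Therefore

$$
\Lambda(f,Q)\le v_+/(4\kappa)+\eta-(\eta/M)nh^2.
$$

The right side is negative when $nh^2=M^2$.

Suppose next that $nh(Q)^2>M^2$. By continuity, $Q_t=P+t(Q-P)\in\mathcal P$ has $nh(Q_t)^2=M^2$ for some $t\in(0,1)$. The function $f$ chosen for $Q_t$ gives $\Lambda(f,Q)=\Lambda(f,Q_t)/t<0$.

By Fan's theorem, for large $n$ a single $f\in\mathcal F$ has $\sup_Q\Lambda(f,Q)\le v_+/(4\kappa)+\eta$. Choose a version of $f$ that obeys its bounds everywhere, and put

$$
b_n=n^{-1/2}(\psi_n-P\psi_n)+f-Pf.
$$

Letting $\eta$ tend to 0 slowly with $n$ gives all the claims. ∎

**Construction.** Enumerate the pairs $(\iota_j,\kappa_j)$, $j\ge1$, where $\iota_j$ is a sign and $\kappa_j$ is a positive rational. Apply Lemma 3 to $(\iota_j\phi,\iota_j\psi)$ and $\kappa_j$, and multiply the result by $\iota_j$. For each fixed $j$, this gives functions $b_{nj}$ with $Pb_{nj}=0$ and $\sqrt n\,b_{nj}\to\psi$ in $L_2(P)$, such that

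$$
\iota_jb_{nj}\le\kappa_j+o(1),\qquad
\iota_j\big[\sqrt n\{\phi(Q)-\phi(P)\}-nQb_{nj}\big]\le\frac{v_{\iota_j}}{4\kappa_j}+o(1),\tag{9}
$$

uniformly over $\mathbb X$ and $\mathcal P$, respectively. Put $b_{n0}=\psi/\sqrt n$.

Let $E_n$ be the event that $|\Delta_n|\le n^{1/4}$ and that, for all $0\le j\le1/\epsilon_n$, each of the quantities

$$
\max_i|b_{nj}(X_i)|,\quad
\Big|\sum_i(b_{nj}-b_{n0})(X_i)\Big|,\quad
\sum_i(b_{nj}-b_{n0})^2(X_i),\quad
\Big|\sum_ib_{n0}^2(X_i)-\tau^2\Big|
$$

is at most $\epsilon_n$. For fixed $j$, all four tend to 0 in $P$-probability. So we can choose $\epsilon_n\to0$ with $P^n(E_n)\to1$.

Define $\tilde\pi_n(\theta)=g(\sqrt n\{\theta-\phi(P)\}-\Delta_n)$ on $E_n$, and $\tilde\pi_n\equiv1$ otherwise. This has limit $(g,\psi)$ at $P$. It remains to check the hypothesis of Lemma 2.

**Validity.** Fix $\alpha\in(0,1)$ and a sequence $Q_n\in\mathcal P$. We may assume that $Q_n^n(E_n)\ge\eta>0$. Put

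$$
\mathbb X_n=\{x:|b_{nj}(x)|\le\epsilon_n\text{ for all }0\le j\le1/\epsilon_n\},\qquad c_n=nQ_n(\mathbb X_n^c),\qquad\bar Q_n=Q_n(\cdot\mid\mathbb X_n).
$$

On $E_n$, all observations lie in $\mathbb X_n$. Hence $(1-c_n/n)^n\ge\eta$ and $\bar Q_n^n(E_n)\ge\eta$, and we may assume that $c_n\to c<\infty$.

Suppose $|b|\le2\epsilon_n$ on $\mathbb X_n$. Under $\bar Q_n^n$, the sum $\sum_ib^2(X_i)$ has mean $V=n\bar Q_nb^2$ and variance at most $4\epsilon_n^2V$. If this sum is within $\epsilon_n$ of a constant $V_0$ on $E_n$, Chebyshev's inequality gives

$$
|V-V_0|\le\epsilon_n+2\epsilon_n(V/\eta)^{1/2},
$$

so $V\to V_0$. Thus $n\bar Q_nb_{n0}^2\to\tau^2$, and $n\bar Q_n(b_{nj}-b_{n0})^2\to0$ for each $j$.

Put $\mu_{nj}=n\bar Q_nb_{nj}$. Applying Chebyshev's inequality in the same way to the linear sums in $E_n$ gives $\mu_{nj}-\mu_{n0}\to0$ and $\mu_{n0}=O(n^{1/4})$. The variance of $\Delta_n$ under $\bar Q_n^n$ therefore tends to $\tau^2$. By Lindeberg's theorem, $\Delta_n-\mu_{n0}$ converges in distribution to $\tau Z$.

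Let $s_n=\sqrt n\{\phi(Q_n)-\phi(P)\}-\mu_{n0}$. Since

$$
nQ_nb_{nj}=(1-c_n/n)\mu_{nj}+nQ_n[b_{nj};\mathbb X_n^c],
$$

the bounds (9) give $\limsup_n\iota_js_n\le\kappa_jc+v_{\iota_j}/(4\kappa_j)$ for every $j$. Taking the infimum over $\kappa_j$ gives $\limsup_n\pm s_n\le(v_\pm c)^{1/2}$. So we may assume that $s_n\to s$, where $w(s)\ge e^{-c}$. By the portmanteau theorem and (4),

$$
\limsup_nQ_n^n\{\tilde\pi_n(\phi(Q_n))\le\alpha\}\le e^{-c}\Pr\{g(s+\tau Z)\le\alpha\}\le\alpha.
$$

Lemma 2 completes the proof. ∎

For Remark 3, take distinct $P_1,\dots,P_J$ and finitely many sets whose probabilities distinguish them. Add to the event built for $P_i$ the requirement that the empirical frequencies of these sets be within $n^{-1/4}$ of their $P_i$-probabilities. The $J$ events are then eventually disjoint, so the contours can be pasted together. Along any sequence $Q_n$, no two of the events can both have probability bounded away from 0. The argument above therefore applies to the pasted contour. Now let $J$ grow slowly with $n$.

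### A.4 Proofs of Proposition 1 and Corollary 1

Normal distributions are continuous in their parameters in total variation, and $e^{-u^2}\to0$. So the supremum in (1) is attained, and $\gamma_{\tau,v}$ is a positive shape that is strictly decreasing in $|z|$. For the same reason, it is continuous in $(\tau,v)$ in the supremum norm.

*Proof of Proposition 1.* By scaling, take $\tau=1$. The case $v=0$ is immediate, so let $v>0$. Then $\gamma_{1,v}(z)=\sup_se^{-s^2/v}\Pr\{|s+Z|\ge z\}$, and $s=0$ gives the inequality.

Let $Y$ have the law of $Z$ given $|Z|\ge z$, and put $\rho=z\Phi'(z)/\bar\Phi(z)$. Then

$$
\Pr\{|s+Z|\ge z\}=2\bar\Phi(z)\,e^{-s^2/2}\,\mathsf E\cosh(sY).
$$

Integration by parts gives $\mathsf EY^{2k}=(2k-1)\mathsf EY^{2k-2}+\rho z^{2k-2}$. In particular, $\mathsf EY^2=1+\rho$. Since $z^{2k-2}\le\mathsf EY^{2k-2}$, we also get

$$
\mathsf EY^{2k}\le(2k-1)(1+\rho)\,\mathsf EY^{2k-2}.
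$$

Summing the series gives $\mathsf E\cosh(sY)\le e^{(1+\rho)s^2/2}$. Therefore

$$
\log\frac{\Pr\{|s+Z|\ge z\}}{2\bar\Phi(z)}\le\frac{\rho s^2}2,\quad\text{with equality up to }O(s^4)\text{ as }s\to0.\tag{10}
$$

So the supremum is attained at $s=0$ if and only if $\rho/2\le1/v$, which is (5).

For the tail, note that $\Pr\{|s+Z|\ge z\}\le2e^{-(z-s)_+^2/2}$ for $s\ge0$, and that

$$
\min_{s\ge0}\{s^2/v+(z-s)_+^2/2\}=z^2/(2+v).
$$

This gives the upper bound on $\gamma_{1,v}(z)$. The choice $s=vz/(2+v)$ gives the matching lower bound. ∎

*Proof of Corollary 1.* Apply (4) with $\alpha=g(z)$. Since $|y|\ge|z|$ implies $g(y)\le g(z)$, we get

$$
\gamma_{\tau,v}(z)=\sup_sw(s)\Pr\{|s+\tau Z|\ge|z|\}\le g(z).
$$

Conversely, for $\alpha\in(0,1)$, we have $\gamma_{\tau,v}(y)\le\alpha$ exactly when $|y|\ge\ell_{\tau,v}(\alpha)$. So $\gamma_{\tau,v}$ satisfies (4), and Theorem 1(b) applies. Finally, Proposition 1 shows that $\gamma_{\tau,0}\ge\gamma_{\tau,v}$ only if $v=0$. ∎

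### A.5 Proof of Theorem 2

**Part (a).** Let $V$ bound $Q\|m-Qm\|^2$ on $\mathcal P$, and write $h=h(Q)$. By Cauchy–Schwarz,

$$
\|Qm-Pm\|^2\le h^2(4V+2\|Qm-Pm\|^2).
$$

So $\|Qm-Pm\|=O(h)$ as $h\to0$, and $\phi(Q)-\phi(P)=Q\psi+O(h^2)$.

Let $R$ be the measure with density $(q-Kp)_+$, which has mass $e_K(Q)$. By Lemma 1, $r(Q)=R\psi+o(h)$. By dominated convergence,

$$
RF\le B(Qm)-\int F\min(q,Kp)\to\Gamma.
$$

For fixed $t\ge1$, we have $\pm\psi\le C_t+L_{\pm,t}(a)F^{1/2}$ everywhere, for a constant $C_t$. Hence

$$
\pm R\psi\le C_te_K(Q)+L_{\pm,t}(a)\{e_K(Q)\,RF\}^{1/2}.
$$

Since $e_K\le12h^2$, this gives $v_\pm\le\Gamma L_{\pm,t}(a)^2$. Let $t\to\infty$.

For the reverse inequality, suppose that $\Gamma L_+(a)>0$, and fix $\Gamma'\in(0,\Gamma)$. Choose $x_j$ with $F(x_j)\to\infty$ and $\psi(x_j)/F(x_j)^{1/2}\to L_+(a)$. Put

$$
\epsilon_j=\Gamma'/F(x_j),\qquad Q_j=(1-\epsilon_j)P+\epsilon_j\delta_{x_j}.
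$$

Then $Q_jm\to Pm$ and $Q_jF\to PF+\Gamma'$, so $Q_j\in\mathcal P$ eventually. Also $e_K(Q_j)\le\epsilon_j$ and $h(Q_j)^2\le2\epsilon_j$. Since $P\psi=0$,

$$
\Big|\int\psi\sqrt{pq_j}\Big|=\Big|\int\psi\sqrt p\,\big[\sqrt{q_j}-\{(1-\epsilon_j)p\}^{1/2}\big]\Big|\le\big\{\epsilon_jP[\psi^2;F\ge F(x_j)]\big\}^{1/2}=o(\epsilon_j^{1/2}).
$$

Thus $r(Q_j)=(\epsilon_j\Gamma')^{1/2}\{L_+(a)+o(1)\}$, and (3) forces $v_+\ge\Gamma'L_+(a)^2$. Let $\Gamma'\uparrow\Gamma$. The argument for $v_-$ is the same.

**Part (b).** We use Davis's (1970) inequality. There is an absolute constant $c_0$ such that $\mathsf E|\sum_i\xi_i|\le c_0\,\mathsf E(\sum_i\xi_i^2)^{1/2}$ for every finite martingale difference sequence $(\xi_i)$.

Let $O_k$ be the set of $\mu$ with $\|\mu\|\le k$ such that the open ball of radius $2/k$ around $\mu$ lies in $O$, and $\nabla H$ and $B$ are bounded by $k$ and $k$-Lipschitz on that ball. These sets are closed and increasing, and every point of $O$ is interior to one of them. Let $\tilde\pi_{n,k}$ equal (7) on the event $\{\hat\mu\in O_k,\ \hat\tau\ge1/k\}$, and 1 otherwise.

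We show below that, for each $k$, the constants $\delta_{n,k}$ that Lemma 2 assigns to $\tilde\pi_{n,k}$ tend to 0. Given this, choose $k_n\to\infty$ so slowly that $\delta_n=\delta_{n,k_n}\to0$, and put

$$
\pi_n=\min(1,\tilde\pi_{n,k_n}+\delta_n).
$$

This IM is valid by Lemma 2. For $t\ge1$, the functions $L_{\pm,t}$ are $\sqrt2$-Lipschitz. So, at a fixed $P$ with $\tau>0$, the law of large numbers gives $\hat\tau\to\tau$, $\hat v_\pm\to v_\pm$ and $D_n\to0$ in probability. Also, $\sqrt n\{H(\hat\mu)-\phi(P)\}=\Delta_n+o_P(1)$. The claimed limit follows.

It remains to fix $k$, $\alpha\in(0,1)$ and a sequence $Q_n\in\mathcal P$, and to bound $Q_n^n\{\tilde\pi_{n,k}(\phi(Q_n))\le\alpha\}$. We may assume that the event $\{\hat\mu\in O_k,\hat\tau\ge1/k\}$ has probability bounded away from 0. In the rest of this proof, $\tau$ and $v_\pm$ denote limits along this sequence.

*Step 1: replacing the estimates by constants.* Put $\mu_n=Q_nm$. Since $\hat\mu-\mu_n=O_p(n^{-1/2})$, the distance from $\mu_n$ to $O_k$ tends to 0. Hence $\mu_n$, $a_n=\nabla H(\mu_n)$, $B(\mu_n)$ and $Q_nF$ are bounded. With $\psi_n=\langle a_n,m-\mu_n\rangle$,

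$$
\sqrt n\{H(\hat\mu)-\phi(Q_n)\}=S_n+o_p(1),\qquad S_n=n^{-1/2}\sum_i\psi_n(X_i).
$$

Put $\Gamma_n=B(\mu_n)-Q_n[F;A_n]$, which is at least $Q_n[F;A_n^c]$. We may assume that

$$
Q_n[\psi_n^2;A_n]\to\tau^2,\qquad\Gamma_nL_{\pm,\sqrt n}(a_n)^2\to v_\pm,\qquad\|a_n\|\to\bar a.
$$

The variances of $\mathbb P_n[F;A_n]$ and $\mathbb P_n[\psi_n^2;A_n]$ are $O(n^{-1/2})$. So $\hat\tau\to\tau$ and $\hat v_\pm\to v_\pm$ in probability. In particular, $\tau\ge1/k$ and $\bar a>0$.

Write $g=g_{\tau,v_-,v_+}$, let $w$ be the corresponding hidden-bias contour, and put $\lambda=c_0\bar a/\tau$. Since $D_n=O_p(1)$, the value of (7) at $\phi(Q_n)$ is $g(-S_n)+\lambda D_n^{1/2}+o_p(1)$. It is therefore enough to show that, for every $\alpha\in(0,1)$,

$$
\limsup_nQ_n^n\{g(-S_n)+\lambda D_n^{1/2}\le\alpha\}\le\alpha.\tag{11}
$$

*Step 2: the unseen outliers.* Put $d=\alpha/\lambda$ and $C_n=\{F>nd^2\}$, which is contained in $A_n^c$ for large $n$. The event in (11) forces $D_n\le d^2$, so that no observation lies in $C_n$. Put

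$$
c_n=nQ_n(C_n),\qquad s_n=\sqrt n\,Q_n[\psi_n;C_n].
$$

Markov's inequality shows that $c_n$ is bounded. By Cauchy–Schwarz,

$$
\pm s_n\le L_{\pm,\sqrt n}(a_n)(c_n\Gamma_n)^{1/2}+o(1).
$$

So we may assume that $c_n\to c$ and $s_n\to s$, where $w(s)\ge e^{-c}$.

The probability that no observation lies in $C_n$ tends to $e^{-c}$. From now on we work under $\bar Q_n^n$, where $\bar Q_n=Q_n(\cdot\mid C_n^c)$. We must show that the event in (11) has limiting probability at most $e^c\alpha$. Since $Q_n\psi_n=0$, we have $\sqrt n\,\bar Q_n\psi_n\to-s$. Thus

$$
-S_n=s-Y_n-W_n+o(1),
$$

where $Y_n$ and $W_n$ are the centered sums of $n^{-1/2}\psi_n1_{A_n}$ and $n^{-1/2}\psi_n1_{A_n^c}$, respectively.

*Step 3: the bulk.* We have $Q_n(A_n^c)=O(n^{-1/2})$. By Cauchy–Schwarz, both $\bar Q_n[\psi_n;A_n^c]$ and $Q_n[\psi_n;A_n]=-Q_n[\psi_n;A_n^c]$ tend to 0.

Condition on which observations lie in $A_n^c$ and on their values. Their number $N_n$ has mean and variance $O(\sqrt n)$. The other observations are iid from $Q_n(\cdot\mid A_n)$, under which $\psi_n=O(n^{1/4})$ and the variance of $\psi_n$ tends to $\tau^2$. The conditional mean of $Y_n$ is

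$$
n^{-1/2}(\mathsf EN_n-N_n)\,Q_n(\psi_n\mid A_n)=o_p(1).
$$

By Lindeberg's theorem, the conditional law of $Y_n$ converges to $\mathsf N(0,\tau^2)$ in probability. The pair $(W_n,D_n)$ is tight and is a function of the conditioning variables. So we may assume that $(Y_n,W_n,D_n)$ converges in distribution to $(\tau Z,W,D)$, with $Z$ independent of $(W,D)$.

*Step 4: the observed outliers.* For large $n$, we have $\psi_n^2\le2\bar a^2F$ on $A_n^c$. Stop the partial sums of $W_n$ when the partial sums of $D_n$ first reach $2d^2$. Each term of $D_n$ is at most $d^2$. So the square function of the stopped martingale is at most

$$
\{2\bar a^2\min(D_n,3d^2)\}^{1/2}+|\bar Q_n[\psi_n;A_n^c]|\le\sqrt6\,\bar a\min(D_n^{1/2},d)+o(1).
$$

On $\{D_n<2d^2\}$, the stopped sum equals $W_n$. Apply Davis's inequality and pass to the limit, using the lower semicontinuity of $(x,y)\mapsto|x|1\{y<2d^2\}$. This gives

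$$
\mathsf E[|W|;D\le d^2]\le\sqrt6\,c_0\bar a\;\mathsf E\min(D^{1/2},d).\tag{12}
$$

*Step 5: conclusion.* Let $\Psi(y,\beta)=\Pr\{g(y+\tau Z)\le\beta\}$. It vanishes for $\beta<0$, and it is Lipschitz in $y$ with constant $1/(\tau\sqrt{2\pi})$. By (4), $\Psi(s,\beta)\le e^c\beta$ for $\beta\in[0,1]$. By the portmanteau theorem, the upper limit of the $\bar Q_n^n$-probability of the event in (11) is at most

$$
\mathsf E\,\Psi(s-W,\alpha-\lambda D^{1/2})\le e^c\{\alpha-\lambda\,\mathsf E\min(D^{1/2},d)\}+\frac{\mathsf E[|W|;D\le d^2]}{\tau\sqrt{2\pi}}.
$$

By (12), and because $6<2\pi$, the last term is at most $\lambda\,\mathsf E\min(D^{1/2},d)$. The right side is therefore at most $e^c\alpha$. This proves (11). ∎

### A.6 Proof of Theorem 3

Apply Theorem 2 with the family $\gamma_{\tau,\max(v_-,v_+)}$. The cuts are intervals, and their half-lengths, multiplied by $\sqrt n$, converge in $P$-probability to $\ell_{\tau,v}(\alpha)$. So $\ell^*(\alpha)\le\ell_{\tau,v}(\alpha)$.

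For the lower bounds, we show that every $\ell>\ell^*(\alpha)$ satisfies

$$
e^{-s^2/v}\Pr\{|s+\tau Z|\ge\ell\}\le\alpha\quad\text{for all }0\le s\le\ell.\tag{13}
$$

Take valid intervals whose half-length is at most $\ell'/\sqrt n$ with $P$-probability tending to 1, where $\ell'<\ell$. Let $T_n$ be their midpoints, with $T_n=0$ if the interval is empty or unbounded.

Let $\xi$ be bounded, with $P\xi=0$ and $P\psi\xi\ne0$. Let $P_{n,u}$ have density $1+u\xi/\sqrt n$ with respect to $P$, and put $\tau_\xi^2=(P\psi\xi)^2/P\xi^2$. We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). For every loss $\mathcal L\ge0$ with closed, convex, symmetric sublevel sets, it gives

$$
\sup_u\limsup_n\,\mathsf E_{P_{n,u}}\mathcal L\big(\sqrt n\{T_n-\phi(P_{n,u})\}\big)\ge\mathsf E\,\mathcal L(\tau_\xi Z).\tag{14}
$$

Fix $s\in(0,\ell]$ and $\Gamma'\in(0,\Gamma)$. Write $L=L_+(a)=L_-(a)$, and put $c=s^2/(\Gamma'L^2)$ and $t=n\Gamma'/c$. For fixed $u$, define

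$$
Q_n^\pm=(1-c/n)P_{n,u}+(c/n)\,\delta_{x_t^\pm}.
$$

Then $Q_n^\pm m\to Pm$ and $Q_n^\pm F\to PF+\Gamma'$, so $Q_n^\pm\in\mathcal P$ for large $n$. Moreover, $\sqrt n\{\phi(Q_n^\pm)-\phi(P_{n,u})\}\to\pm s$.

Since $(Q_n^\pm)^n\ge(1-c/n)^nP_{n,u}^n$, the interval misses $\phi(Q_n^\pm)$ with $P_{n,u}^n$-probability at most $e^c\alpha+o(1)$. By contiguity, the bound on its length also holds with $P_{n,u}^n$-probability tending to 1. So the left side of (14) is at most $e^c\alpha$ for the loss

$$
\mathcal L(y)=\tfrac12\,1\{|y-s|>\ell\}+\tfrac12\,1\{|y+s|>\ell\}.
$$

Because $s\le\ell$, this loss equals $\frac121\{|y|>\ell-s\}+\frac121\{|y|>\ell+s\}$, so (14) applies. It gives $\Pr\{|s+\tau_\xi Z|\ge\ell\}\le e^c\alpha$. Let $\xi\to\psi$ in $L_2(P)$ and $\Gamma'\uparrow\Gamma$. This proves (13) for $s>0$, and the case $s=0$ follows by continuity. That case gives $\ell^*(\alpha)\ge\tau z$.

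*Part (a).* If the stated inequality holds, then $\ell_{\tau,v}(\alpha)=\tau z$ by Proposition 1. If it fails, then (10) gives a small $s\in(0,\tau z)$ with

$$
e^{-s^2/v}\Pr\{|s+\tau Z|\ge\tau z\}>\alpha.
$$

By continuity, (13) fails for some $\ell>\tau z$. Hence $\ell^*(\alpha)>\tau z$.

*Part (b).* Suppose that $\ell^*(\alpha)<\ell_{\tau,v}(\alpha)$. Choose $\ell<\ell_{\tau,v}(\alpha)$ larger than both $\ell^*(\alpha)$ and $v/(\tau\sqrt{2\pi})$. For $s\ge\ell$, the probability in (13) is at least $1/2$, and its derivative in $s$ is at most $1/(\tau\sqrt{2\pi})$. The logarithmic derivative of the left side of (13) is therefore at most

$$
-2s/v+2/(\tau\sqrt{2\pi})<0.
$$

So the supremum defining $\gamma_{\tau,v}(\ell)$ is attained at some $s\le\ell$, and (13) gives $\gamma_{\tau,v}(\ell)\le\alpha$. This contradicts $\ell<\ell_{\tau,v}(\alpha)$.

Finally, the choice $s=\ell$ shows that $\gamma_{\tau,v}(\ell)>\frac12e^{-\ell^2/v}$ for every $\ell>0$. Hence $\ell_{\tau,v}(\alpha)^2>v\log\{1/(2\alpha)\}$, which gives the stated sufficient condition. ∎

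## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27:1115–1122.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1998). *Efficient and Adaptive Estimation for Semiparametric Models*. Springer.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48:1148–1185.

Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.*, 8:187–190.

Deep, V., Bassamboo, A., and Juneja, S. (2025). Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.

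Denœux, T. (2023). Reasoning with fuzzy and uncertain evidence using epistemic random fuzzy sets: general framework and practical models. *Fuzzy Sets and Systems*, 453:1–36.

Derumigny, A., Girard, L., and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14:323–330.

Hammouda, I., Minsker, S., and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

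Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.*, 37:2278–2300.

Martin, R. and Liu, C. (2015). *Inferential Models: Reasoning with Uncertainty*. Chapman & Hall/CRC.

Martin, R. and Williams, J. P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. *Internat. J. Approx. Reason.*, 180:109389.

Oosterhoff, J. and van Zwet, W. R. (1979). A note on contiguity and Hellinger distance. In *Contributions to Statistics*, pages 157–166. Reidel.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 28:756–778.

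van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.*, 19:178–204.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
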